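# Undecidability of Linearization Bounds and Noncomputable Ergodic Limits in Subgradient Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Each iteration of a subgradient method yields an affine underestimate of the objective, and thereby a lower bound on the optimal value. Larsson et al. (1996a) noted that this *linearization bound* need not approach the optimal value, and showed that averaging repairs the defect. We ask on which instances the repair is needed, and what the averaged subgradients converge to. In exact arithmetic neither question has an algorithmic answer, even for convex piecewise linear objectives with rational data.

For step lengths $(t+b)^{-p}$, with $b\ge1$ and rational $p\in(0,1]$, we construct one such objective on the five-dimensional unit cube. For this objective it is undecidable, given the starting point, whether the linearization bound ever reaches the optimal value, and whether any iterate is optimal. On a ten-dimensional polytope the same can be done for every sequence of step lengths in $(0,1]$ whose consecutive ratios tend to one. For the step lengths $1/(t+1)$ we determine exactly which numbers in $[0,1]$ occur as a coordinate of the limit of the averaged subgradients, and some of them are noncomputable. Finally, for the step lengths $(t+b)^{-p}$ we obtain the undecidability within the capacity allocation scheme for a fixed two-commodity flow problem, in which some arcs are uncapacitated and right derivatives serve as subgradients.

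## 2 Two Lower Bounds in Subgradient Optimization

We study the program

$$[\mathrm P]\qquad f^*=\min_{x\in X}f(x),\qquad f(x)=\max_{i\in I}\,(a_i^Tx+b_i),$$

where $I$ is finite, $X\subset\Re^n$ is a nonempty polytope, and all data are rational. We write $X^*$ for its solution set, $N_X(x)$ for the normal cone of $X$ at $x$, and $P_X$ for the Euclidean projection onto $X$. From a rational $x^0\in X$, the subgradient method generates

$$x^{t+1}=P_X\big(x^t-\alpha_t\gamma(x^t)\big),\qquad t=0,1,\dots. \tag{1}$$

Here $\gamma(x^t)$ is the gradient of the *selected piece* $\ell^t$, the first affine piece that attains the maximum at $x^t$. With $A_t=\sum_{s<t}\alpha_s$, the linearization bound, the ergodic bound, and the ergodic subgradient are

$$h_t^*=\min_{x\in X}\ell^t(x),\qquad f_t^*=\min_{x\in X}\frac1{A_t}\sum_{s<t}\alpha_s\ell^s(x),\qquad g^t=\frac1{A_t}\sum_{s<t}\alpha_s\gamma(x^s).$$

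The following result combines Proposition 2, Lemma 4, and Theorem 7 of Larsson et al. (1996a).

**Proposition 1.** *Suppose that*

$$\alpha_t>0,\qquad \textstyle\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty. \tag{2}$$

*Then $x^t\to x^\infty\in X^*$, the distance from $g^t$ to $\partial f(x^\infty)\cap-N_X(x^\infty)$ tends to zero, and $f_t^*\to f^*$.*

The bound $h_t^*$ takes finitely many values, so $H^*=\max_t h_t^*\le f^*$ is well defined. In the experiments of Larsson et al. (1996a, Table 1), the best linearization bound is on average 3.8% short of $f^*$ after 200 iterations, but it is still rising. One would like to know where it will end. In two cases this can be found out.

**Proposition 2.** *There is an algorithm that computes $H^*$ from the data in each of the following cases.*

*(a) The set $X$ is a box and the step length is a rational constant.*

*(b) The step lengths are $\alpha_t=1/(t+1)$, and $X^*=\{x^*\}$. Further, there is only one vector $w$ of convexity weights on the pieces active at $x^*$ with $\sum_iw_ia_i\in-N_X(x^*)$, and its entries are positive.*

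*Proof.* In case (a) the iterates lie in a finite grid and each determines the next. It suffices to run the method until an iterate recurs.

In case (b), compute $x^*$ and a radius $\varrho>0$ within which only pieces active at $x^*$ can be selected. With $G=\max_i\|a_i\|$, the standard estimate gives $\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2+G^2\alpha_t^2$. Run the method until $\|x^s-x^*\|^2+G^2/s<\varrho^2$, which happens by Proposition 1. From then on only pieces active at $x^*$ are selected. By Proposition 1, every cluster point of the step-weighted selection frequencies equals $w$, so each of these pieces is indeed selected. The set of all selected pieces is therefore known. □

We will show that Proposition 2 has no general counterpart. Several results of a related kind are known. Piecewise affine maps and saturated linear systems can simulate Turing machines (Koiran et al., 1994; Blondel et al., 2001), and so can obliquely reflected motion in an orthant (Gamarnik and Katz, 2010). These systems are not required to arise from a convex objective. Within optimization, predicting the simplex method (Fearnley and Savani, 2015) or online gradient descent with changing losses (Chatziafratis et al., 2019) is PSPACE-hard. Noncomputable limits go back to Specker (1949) and also occur in ergodic theory (e.g., Avigad, 2012). We know of no earlier undecidability result for the method (1) on a fixed program [P].

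We use two classes of step lengths. The first is given by

$$(t+\beta)^{-p}\le\alpha_t\le(t+1)^{-p},\qquad t=0,1,\dots, \tag{3}$$

for a rational $p\in(0,1]$ and an integer $\beta\ge2$. It satisfies (2) when $p>1/2$, and a positive rational factor in the step lengths may be absorbed into $f$. The second, larger class is given by

$$0<\alpha_t\le1,\qquad \alpha_{t+1}/\alpha_t\to1. \tag{4}$$

We put $\alpha_{-1}=1$. In both classes there is an integer $R$ with $\alpha_{t-1}\le R\alpha_t$ for all $t\ge0$. Under (3) we take $R=\beta+1$.

## 3 A Simulation Procedure

A *counter machine* has finitely many counters $c_l\in\{0,1,\dots\}$ and finitely many instructions. One instruction halts. Each of the others either increments a counter, or tests a counter and decrements it if it is positive. It then names the next instruction, which may depend on the outcome of the test. Counter machines can carry out any algorithm. Moreover, there is a machine with two counters for which no algorithm decides, from the initial counter values, whether it halts (Minsky, 1967, Chapter 14).

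We pass from counter machines to the method (1) through an intermediate device.

**Definition 3.** *(Automaton.)* Let $Z$ be a rational polytope containing the origin. An *automaton over $Z$* has a finite set of states $q$, each with a rational vector $d_q$, and a set of transitions $(q,q')$, $q\ne q'$, each with a rational threshold $\kappa_{qq'}\ge0$. There is a halting state $\mathrm h$, with $d_{\mathrm h}=0$, which some transition enters. It is the only state that no transition leaves.

The *run* from a state $q_{-1}\neq\mathrm h$ and a point $z^0\in Z$ is defined by

$$q_t\in\arg\max_{q}\big\{\kappa_{q_{t-1}q}\,\alpha_{t-1}+d_q^Tz^t\big\},\qquad z^{t+1}=P_Z(z^t-\alpha_td_{q_t}), \tag{5}$$

where $q$ ranges over the successors of $q_{t-1}$. The run *halts* when $q_t=\mathrm h$. It is *$K$-regular* if every maximizer in (5) is unique, $|d_q^Tz^t|\le K\alpha_{t-1}$ for all $q$ and $t$, and $z^t=0$ when $q_t=\mathrm h$.

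The sequences that we construct satisfy one of two alternatives:

(A) For some $t$, $h_t^*=f^*$ and $x^{t+1}\in X^*$.

(B) For all $t$, $h_t^*<f^*$ and $x^t\notin X^*$. In particular, $H^*<f^*$.

The first lemma shows that four coordinates suffice to hold the state of any automaton.

**Lemma 4.** *Let the step lengths satisfy (4), and let an automaton over $Z$ and a number $K$ be given. There is a program [P] with $X=[0,1]^4\times Z$ and $f^*=0$, and there are rational vectors $v_q\in[0,1]^2$, with the following property. If the run from $(q_{-1},z^0)$ is $K$-regular, then the method (1) started at $(v_{q_{-1}},0,z^0)$ satisfies (A) if the run halts, and (B) otherwise.*

*Proof.* Number the nonhalting states $1,\dots,S$, and put

$$v_q=(1,q)/S,\qquad u_q=S\,(2S^2-q^2,\;2q),\qquad v_{\mathrm h}=0.$$

The entries of $u_q$ are at least one, and $u_q^Tv_{\hat q}=2S^2+\hat q^2-(q-\hat q)^2$. Take an integer $M\ge R$ with $M>2K+\max\kappa_{qq'}$. Write $x=(\xi_0,\xi_1,z)$, with $\xi_e=(\xi_{e1},\xi_{e2})\in[0,1]^2$. Let $f$ be the maximum, over $e\in\{0,1\}$ and all transitions $(q,q')$, of the linear functions

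$$\ell_{eqq'}(x)=Mu_q^T\xi_e+S\kappa_{qq'}\xi_{e1}-v_{q'}^T\xi_{1-e}+d_{q'}^Tz. \tag{6}$$

The minimum of $\ell_{eqq'}$ over $X$ is zero if $q'=\mathrm h$, and negative otherwise. Since $f(0)=0$, it follows that $f^*=0$.

We claim that, with $e=t \bmod 2$, the iterate $x^t$ is given by

$$\xi_e=\alpha_{t-1}v_{q_{t-1}},\qquad \xi_{1-e}=0,\qquad z=z^t. \tag{7}$$

This holds for $t=0$. Suppose that it holds for $t$, and that $\hat q=q_{t-1}\neq\mathrm h$. The pieces with first index $1-e$ have value at most $K\alpha_{t-1}$, while

$$\ell_{eqq'}(x^t)=\big(M(2S^2+\hat q^2)-M(q-\hat q)^2+\kappa_{qq'}\big)\alpha_{t-1}+d_{q'}^Tz^t.$$

By the choice of $M$, a maximal piece has first index $e$ and $q=\hat q$, and its value is positive. By (5) it is the single piece $\ell_{e\hat qq_t}$. The step subtracts at least $M\alpha_t\ge\alpha_{t-1}$ from both entries of $\xi_e$, which the projection therefore sets to zero. It moves $\xi_{1-e}$ to $\alpha_tv_{q_t}\in[0,1]^2$, and $z$ to $z^{t+1}$. This proves (7) for $t+1$.

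Hence $f(x^t)>0>h_t^*$ as long as $q_t\ne\mathrm h$. If $q_t=\mathrm h$, then $h_t^*=0$ and $x^{t+1}=0$. □

The next lemma is the central step. By Proposition 2(a), a box offers only finite memory when the step length is constant. Under (3), however, a coordinate that is set to $\alpha_s$ and then left alone overtakes $\lambda^p\alpha_t$ at about the iteration $t=\lambda s$. The method can thus multiply the *iteration number* by a rational constant, and we store the counters in that number. The coding by prime powers is due to Minsky (1967), and its control by residues follows Conway (1972). Simulations by timers are familiar from hybrid automata (Henzinger et al., 1998).

**Lemma 5.** *Let $p$, $\beta$, and a counter machine be given. There are an automaton over $Z=[0,1]$, a state $q_{-1}$, a number $K$, and a computable map from initial counter values to rational points $z^0$, with the following property. For all step lengths satisfying (3), the run from $(q_{-1},z^0)$ is $K$-regular, and it halts if and only if the machine does.*

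*Proof.* Let $\mu$ be the denominator of $p$. Assign distinct primes $\pi_l$ to the counters, let $\Pi$ be their product, and take a prime $\pi_0\ge2\max_l\pi_l$. After $\nu$ executed instructions, let $i_\nu$ be the instruction due next, and put

$$j_\nu=\Big(\pi_0^{\nu+1}\prod_l\pi_l^{c_l}\Big)^{\mu},\qquad j_{-1}=j_0/\pi_0^\mu,\qquad \lambda_\nu=j_\nu/j_{\nu-1}.$$

Each multiplier $\lambda_\nu$ is one of $\pi_0^\mu$, $(\pi_0\pi_l)^\mu$, and $(\pi_0/\pi_l)^\mu$. These numbers lie in $[2,\Lambda]$ for some integer $\Lambda$, and their $p$th powers are rational. Since $c_l>0$ exactly when $\pi_l$ divides $j_\nu$, the pair $(i_{\nu+1},\lambda_{\nu+1})$ is a function of $i_\nu$ and $j_\nu\bmod\Pi$. Define

$$K=2\Lambda,\qquad \delta=2\beta+K+1,\qquad m=\Lambda\delta,\qquad s(j)=mj-\delta.$$

A nonhalting state carries an instruction $i$, a multiplier $\lambda$, and the iteration number modulo $m\Pi$. It is of one of three kinds: *wait* ($d_q=0$), *clear* ($d_q=1$), or *set* ($d_q=-1$). The transitions into iteration $t$ are as follows, with threshold zero unless another is given.

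- A set or wait state is followed by the wait state with the same $(i,\lambda)$, with threshold $\lambda^p$. If $t=s(j)-K$ for an integer $j$, the clear state with the same $(i,\lambda)$ is a second successor. We call such an iteration a *comparison*.
- A clear state is followed by the clear state with the same $(i,\lambda)$, unless $t=s(j)$ for an integer $j$. In that case the successor is $\mathrm h$ if $i$ is the halting instruction. Otherwise it is the set state carrying the pair determined by $i$ and $j\bmod\Pi$.

These rules depend on $t$ only modulo $m\Pi$.

Put $\tau_t=\alpha_t^{-1/p}\in[t+1,t+\beta]$. Fix $\nu\ge0$, and write $j=j_{\nu-1}$ and $\lambda=\lambda_\nu$. Suppose that, at some iteration not later than $s(j)$, the automaton is in a set or wait state carrying $(i_\nu,\lambda)$, after which

$$z=\tau^{-p}\quad\text{for some }\tau\in[s(j)+1,\;s(j)+\beta]. \tag{8}$$

While the automaton waits, $z$ is unchanged. A comparison at $t=s(j')-K$ chooses to clear if $\tau_{t-1}>\lambda\tau$, and to wait if $\tau_{t-1}<\lambda\tau$. For $1\le j'\le\lambda j-1$ we have, since $m\ge\lambda\delta$,

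$$\tau_{t-1}<mj'\le m\lambda j-m\le\lambda(mj-\delta)<\lambda\tau.$$

For $j'=\lambda j=j_\nu$ we have, since $\lambda\ge2$ and $\delta>2\beta+K$,

$$\tau_{t-1}\ge m\lambda j-\delta-K>m\lambda j-2(\delta-\beta)\ge\lambda\tau.$$

Clearing therefore starts exactly at iteration $s(j_\nu)-K$, and no tie occurs.

For $0\le t\le s(j_\nu)$ we have $\tau_t\le m\lambda j\le2\Lambda(mj-\delta)\le K\tau$, and so $\tau^{-p}\le K\alpha_t$. This inequality also holds for $t=-1$. It gives the bound required for $K$-regularity, and it shows that the $K$ clear states reduce $z$ to zero.

At iteration $s(j_\nu)$ the run halts if $i_\nu$ is the halting instruction. Otherwise it enters the set state carrying $(i_{\nu+1},\lambda_{\nu+1})$, and $z$ becomes $\alpha_{s(j_\nu)}$. This is the supposition (8) for $\nu+1$.

To start the induction, let $q_{-1}$ be the wait state carrying $(i_0,\pi_0^\mu)$ and the residue $-1$. Let $z^0$ be a rational number satisfying (8) with $j=j_{-1}$. Such a number can be computed, since $\beta\ge2$. □

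If $X$ has oblique faces, then the projections themselves can do the arithmetic, and the form of the step lengths hardly matters. Let $T=\{(r,r')\mid 0\le r'\le r\le1\}$.

**Lemma 6.** *For every two-counter machine and every fixed sequence of step lengths satisfying (4), the conclusion of Lemma 5 holds for that sequence, with $Z=T^3$ and $K=3$.*

*Proof.* Between instructions, the three factors of $Z$ hold *registers* $(r_l,0)$, $l=0,1,2$, with $r_l=2^{-c_l}r_0$ for $l=1,2$. All thresholds are zero. Assume for the moment that

$$\|z^t\|_\infty\le\min\{\alpha_{t-1},\alpha_t\}. \tag{9}$$

Consider a state whose vector is $\chi(1,-1)$ in one factor, where $\chi\in\{1,2,3\}$, and zero in the others. It moves $(r,0)$ to $(r/2,r/2)+(\chi\alpha_t-r/2)(-1,1)$, which projects to $(r/2,r/2)$. A following state with the vector $(0,1)$ in that factor yields $(r/2,0)$. Two states thus *halve* a register.

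Each instruction receives its own states, and its last states lead to the first states of the next instruction. A separate state $q_{-1}$ leads to those of the initial instruction.

- To increment $c_l$, halve all three registers, and then halve register $l$ again.
- To test $c_l$, offer two first states. One begins halving register $l$ with $\chi=3$, and the other begins halving register $0$ with $\chi=2$. Their values in (5) are $3r_l$ and $2r_0$, so the former wins strictly if $c_l=0$, and the latter if $c_l>0$. In both branches, complete the halving and halve the other two registers. In the second branch, also halve once more the two registers other than $l$, which decrements $c_l$.
- To halt, use a state with the vector $(1,0)$ in every factor, which gives $z=0$, and then enter $\mathrm h$.

The norm $\|z^t\|_\infty$ never increases, and every instruction takes at most ten iterations and at least halves it. If initially $r_0=\epsilon$, then $\|z^t\|_\infty\le2\epsilon\,2^{-t/10}$. By (4), a sufficiently small rational $\epsilon>0$ makes (9) hold by induction, for all initial counter values. Finally, $|d_q^Tz|\le3\|z\|_\infty$ on $Z$. □

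## 4 The Limits of the Bound and of the Ergodic Sequence

Our main result now follows.

**Theorem 7.** *Suppose that either*

*(a) $X=[0,1]^5$ and the step lengths satisfy (3), or*

*(b) $X=[0,1]^4\times T^3$ and the step lengths satisfy (4).*

*Then there are one function $f$, the maximum of finitely many rational linear functions, and a computable list of rational starting points, such that the method (1) satisfies (A) or (B) from each of them, and no algorithm decides which. In case (a), the function and the list depend only on $p$ and $\beta$.*

*Proof.* Take a two-counter machine with an undecidable halting problem. Apply Lemma 5 or Lemma 6, and then Lemma 4. Alternative (A) holds exactly for those initial counter values from which the machine halts. □

For this function, no computable function of $x^0$ bounds the first iteration at which $H^*$ is attained, since such a bound would decide between (A) and (B). The function is differentiable at every iterate before an optimal one, so the rule for breaking ties plays no role. On a product of segments, the subgradient projection method of Larsson et al. (1996b) only removes components of the step that the projection would cancel. It thus generates the same iterates, and case (a) holds for it as well.

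Case (a) also has an interpretation in Lagrangean relaxation. The upper bounds of the cube never affect the iterates, so $X$ may be replaced by $\Re_+^5$. Then $f$ is the dual function for the problem of finding $i\in I$ subject to the five constraints $a_i\ge0$, and a piece (6) satisfies these exactly when $q'=\mathrm h$. It is therefore undecidable whether the dual subgradient scheme ever meets a feasible subproblem solution.

We turn to the ergodic sequence. Under (2), it approaches a set which is a rational polytope whenever the solution of [P] is unique. The point that it picks in this set is nevertheless subject to essentially no effective restriction.

**Theorem 8.** *Let $\alpha_t=1/(t+1)$ and $\omega\in[0,1]$. The following statements are equivalent.*

*(i) For some program [P] and some rational $x^0$, the sequence $\{g^t\}$ converges to a vector whose last coordinate is $\omega$.*

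*(ii) The number $\omega$ is the limit of a computable sequence of rational numbers.*

*In (i) one may always take $X=[0,1]^6$.*

*Proof.* The vectors $g^t$ form a computable rational sequence, so (i) implies (ii).

Conversely, let $\omega_k\to\omega$ be a computable rational sequence. Starting from $a=b=1$, at stage $k$ increment $a$ if $a<\omega_k(a+b)$, and increment $b$ otherwise. Fix $\varepsilon>0$. Eventually the ratio $a/(a+b)$ rises whenever it is below $\omega-\varepsilon$ and falls whenever it is above $\omega+\varepsilon$, by amounts that tend to zero. It cannot stay below or above for ever, since it would then tend to $1$ or $0$, respectively. Hence $a/(a+b)\to\omega$.

Take a counter machine $\mathcal W$ that performs these increments on two counters $a$ and $b$, which it does not otherwise touch. Build a second machine that repeats the following *round* for ever:

1. Transfer $a$, unit by unit, to a spare counter and back.
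2. Do the same with $b$.
3. Execute one instruction of $\mathcal W$, whose current instruction number is kept in a further counter.

Each of the four transfers is a loop of one test and one increment, and part 3 takes a bounded number of instructions. In round $N$ we have $a+b\le N+2$, and $a+b\to\infty$. The length of a round is thus negligible compared with the total length of the earlier rounds.

Apply Lemma 5 to this machine, with $p=1$. Up to a bounded number of exceptions in each round, the pairs $(i_\nu,\lambda_\nu)$ take four values in part 1, each $a$ times, and four other values in part 2, each $b$ times. These eight values have limiting frequencies $\omega/4$ and $(1-\omega)/4$, respectively, and all others have frequency zero. In each part the product of the four multipliers is $\pi_0^4$, since each of the two counters involved is incremented once and decremented once.

Now enlarge $Z$ to $[0,1]^2$. Give $d_q$ the second entry $1$ if the instruction carried by $q$ belongs to part 1, and $0$ otherwise. The new coordinate starts at zero and stays there, so the run is unchanged. Lemma 4 gives a program on $[0,1]^6$.

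Consider the iterations $s(j_{\nu-1})<t\le s(j_\nu)$. With a bounded number of exceptions they pass between wait states. By (6), $\gamma(x^t)$ then depends only on $(i_\nu,\lambda_\nu)$ and on $t$ modulo $2m\Pi$. Let $\bar\gamma(i_\nu,\lambda_\nu)$ be its mean over a period. Summing over these iterations, and using summation by parts, we obtain

$$\sum_t\alpha_t=\log\lambda_\nu+o(1),\qquad \sum_t\alpha_t\gamma(x^t)=\bar\gamma(i_\nu,\lambda_\nu)\log\lambda_\nu+o(1)$$

as $\nu\to\infty$. Sums over an incomplete range of this kind are bounded, and the pairs $(i_\nu,\lambda_\nu)$ have limiting frequencies. Hence $\{g^t\}$ converges.

The last coordinate of $\bar\gamma$ is $1$ in part 1 and $0$ elsewhere. The last coordinate of the limit is therefore

$$\frac{(\omega/4)\log\pi_0^4}{(\omega/4)\log\pi_0^4+((1-\omega)/4)\log\pi_0^4}=\omega.\qquad\square$$

For example, let $\omega=\sum_k4^{-k}$, where the sum is over the indices $k\ge1$ of the Turing machines that halt. This number satisfies (ii) and is not computable (cf. Specker, 1949).

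## 5 Application to Two-Commodity Network Flows

One may suspect that such behaviour needs objectives that do not arise in the usual applications. We show that it occurs in the scheme of Kennington and Shalaby (1977), on which Larsson et al. (1996a) compared the two bounds.

Consider a directed network with two commodities. The arcs in a set $\mathcal A$ have joint capacity one, and the other arcs are uncapacitated. Let $\varphi_k(y_k)$ be the minimum cost of meeting the demands of commodity $k$ when it is allocated the capacities $y_k\in\Re_+^{\mathcal A}$. The scheme applies the method (1) to

$$f(y)=\varphi_1(y_1)+\varphi_2(y_2),\qquad y\in Y=\{(y_1,y_2)\ge0\mid y_1+y_2=\mathbf 1\}.$$

The dual variable of an arc with zero allocation is not unique, so a convention is needed. Whenever $f$ is affine near the iterate, relative to the nonnegative orthant, we use its vector of right partial derivatives. Elsewhere any subgradient may be used.

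**Theorem 9.** *Let the step lengths satisfy (3), and let subgradients be chosen as above. There are one two-commodity problem with nonnegative rational costs, and a computable list of rational initial allocations, such that the scheme satisfies (A) or (B) from each of them, and no algorithm decides which.*

*Proof.* We first embed the automaton in a function whose maximum term has coefficients $0$ and $\pm1$. We then realize two coupled copies of this function by a network.

Take the automaton of Lemma 5 for the machine of Theorem 7. Put $\theta_{qq'}=2K+1+\kappa_{qq'}$, and take an integer $L\ge(R+1)\max\theta_{qq'}$. For each transition $(q,q')$ introduce $L$ variables $x_a\in[0,1]$, said to *leave* $q$ and *enter* $q'$, and put $w_a=\theta_{qq'}/L$. Let $x$ consist of these variables and $z$, and define

$$\ell_q(x)=\sum_{a\text{ enters }q}x_a-\sum_{a\text{ leaves }q}x_a+d_qz,\qquad F(x)=\rho^Tx+\max_q\ell_q(x),$$

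where $\rho_a=1-w_a$, and the entry of $\rho$ for $z$ is zero.

Suppose that at iteration $t$ we have $z=z^t$, that $x_a=w_a\alpha_{t-1}$ for the variables leaving $q_{t-1}$, and that the other variables are zero. We start in this position. For a successor $q$ of $q_{t-1}$,

$$\ell_q(x)=\theta_{q_{t-1}q}\,\alpha_{t-1}+d_q z^t\ge(K+1)\alpha_{t-1},$$

whereas $\ell_q(x)\le K\alpha_{t-1}$ for every other state. By (5), the unique maximizer is $q_t$.

The variables leaving $q_t$ are zero and have partial derivative $-w_a$, so they become $w_a\alpha_t$. Every other $x_a$ has partial derivative at least $1-w_a\ge Rw_a$, and becomes zero. Further, $z$ becomes $z^{t+1}$. Thus the method (1) for $F$ on the unit cube follows the run. Its gradient is nonnegative if and only if $q_t=\mathrm h$, in which case the next iterate is zero.

From now on let $a$ index all the variables, including $z$. Let $Q_a^+$ and $Q_a^-$ be the sets of states $q$ for which $x_a$ has the coefficient $+1$ and $-1$, respectively, in $\ell_q$. Split $\ell_q=\ell_q^+-\ell_q^-$ accordingly, and put $n_q=\ell_q^-(\mathbf 1)$. Number the states $1,\dots,N$ so that the clear states are consecutive and the set states are consecutive. Then every set $Q_a^\pm$ is an interval.

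For each variable $a$, the set $\mathcal A$ contains two arcs $a_1$ and $a_2$, each with its own end nodes. Commodity $k$ has its own nodes $0,\dots,N$, joined as follows.

- For each state $q$ there is an uncapacitated arc from $q-1$ to $q$, called *stage $q$*, of cost $4$.
- There is an uncapacitated bypass from $0$ to $N$, of cost $4N-2$.
- The arc $a_k$ is attached in parallel with the stages $Q_a^+$, and costs this commodity $4|Q_a^+|-2$.
- The arc $a_{3-k}$ is attached in parallel with the stages $Q_a^-$, and costs this commodity $4|Q_a^-|-2-2\rho_a$.

Each attachment consists of two uncapacitated arcs of cost zero. The supplies are chosen so that a total flow of $B+n_q$ must pass through or in parallel with stage $q$, where $B=2|\mathcal A|$. The uncapacitated arcs built for one commodity cost the other commodity more than the sum of all its remaining arc costs. A feasible flow avoiding them always exists, so by cycle decomposition no optimal flow uses them.

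Compared with the stages that it replaces, the bypass saves $2$ per unit of flow, and an arc $e\in\mathcal A$ saves an amount $\sigma_{ek}\ge2$. The flow on the bypass and on the arcs parallel with stage $q$ is limited only by the total $B+n_q$ and by the allocations. An extra unit on an arc $e$ displaces at most one unit from the bypass. For $0\le y_k\le2\cdot\mathbf 1$ it is therefore optimal to fill all allocations and to send as much as possible on the bypass. This gives

$$\varphi_k(y_k)=\text{const}-\sum_{e\in\mathcal A}\sigma_{ek}y_{ek}+2\max_q\Big\{\sum_{e\text{ parallel with }q}y_{ek}-n_q\Big\}. \tag{10}$$

Parametrize $Y$ by two vectors $x_{(1)}$ and $x_{(2)}$ in the unit cube, where entry $a$ of $x_{(k)}$ is the share of commodity $k$ on the arc $a_k$. By (10), $f=C+2\Phi$ on $Y$, where $C$ is a constant and

$$\Phi=\sum_{k=1}^2\Big(\rho^Tx_{(k)}+\max_q\big\{\ell_q^+(x_{(k)})-\ell_q^-(x_{(3-k)})\big\}\Big).$$

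Taking $q=\mathrm h$ shows that $\Phi\ge\rho^T(x_{(1)}+x_{(2)})\ge0$. Since $\Phi(0,0)=0$, we have $f^*=C$.

A step (1) on $Y$ changes a share by $-\alpha_t$ times half the difference between the two partial derivatives on its arc, and truncates the result to $[0,1]$. It is thus exactly a step (1) for $\Phi$.

Suppose that $x_{(1)}=x_{(2)}=x$, where $x$ is one of the iterates for $F$ found above. Both maxima in $\Phi$ are then attained only at $q_t$, so by (10) our convention applies. The gradient of $\Phi$ with respect to either vector is $\nabla F(x)$. Hence the two vectors remain equal and follow the iterates for $F$.

The linearization of $f$ is $C+2\nabla F(x)^T(x_{(1)}+x_{(2)})$. Its minimum over $Y$ equals $f^*$ exactly when $q_t=\mathrm h$, and then the next allocation is optimal. Until then $\rho^Tx>0$, so no allocation is optimal. Thus (A) holds if the machine halts, and (B) holds otherwise. □

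Since $Y$ is a product of segments, Theorem 9 also holds when the scheme is run with projected subgradients. We do not claim that the dimensions in Theorems 7 and 8 are the smallest possible, and our results do not cover Polyak's step length rule.

## References

Avigad, J.: Uncomputably noisy ergodic limits. Notre Dame Journal of Formal Logic **53** (2012) 347–350

Blondel, V.D., Bournez, O., Koiran, P., and Tsitsiklis, J.N.: The stability of saturated linear dynamical systems is undecidable. Journal of Computer and System Sciences **62** (2001) 442–462

Chatziafratis, V., Roughgarden, T., and Wang, J.R.: On the computational power of online gradient descent, in: Proceedings of the 32nd Conference on Learning Theory (2019); arXiv:1807.01280

Conway, J.H.: Unpredictable iterations, in: Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder (1972) pp. 49–52

Fearnley, J., and Savani, R.: The complexity of the simplex method, in: Proceedings of the 47th ACM Symposium on Theory of Computing (2015) pp. 201–208

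Gamarnik, D., and Katz, D.: Stability of Skorokhod problem is undecidable. arXiv:1007.1694 (2010)

Henzinger, T.A., Kopke, P.W., Puri, A., and Varaiya, P.: What's decidable about hybrid automata? Journal of Computer and System Sciences **57** (1998) 94–124

Kennington, J., and Shalaby, M.: An effective subgradient procedure for minimal cost multicommodity flow problems. Management Science **23** (1977) 994–1004

Koiran, P., Cosnard, M., and Garzon, M.: Computability with low-dimensional dynamical systems. Theoretical Computer Science **132** (1994) 113–128

Larsson, T., Patriksson, M., and Strömberg, A.-B.: Ergodic results and bounds on the optimal value in subgradient optimization, in: "Operations Research Proceedings 1995." Springer, Berlin (1996a)

Larsson, T., Patriksson, M., and Strömberg, A.-B.: Conditional subgradient optimization—theory and applications. European Journal of Operational Research **88** (1996b) 382–403

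Minsky, M.L.: "Computation: Finite and Infinite Machines." Prentice-Hall, Englewood Cliffs (1967)

Specker, E.: Nicht konstruktiv beweisbare Sätze der Analysis. Journal of Symbolic Logic **14** (1949) 145–158
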